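# Resonance lower bounds for gap function descent with Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the speed of the descent and regularization method of Panicucci, Pappalardo and Passacantando on unconstrained, Lipschitz, strongly monotone problems. We take the identity regularizer, a scalar metric, regularization parameters $q^k$, and tolerances that decrease at most polynomially. The worst-case number of descent steps needed for accuracy $\eta$ is then $1/\eta$, up to logarithmic factors. Given $\gamma_0$, $q_0$ and a polynomial lower bound on the tolerances, one operator on $\mathbb R^4$ is this slow for every Armijo factor $\gamma\ge\gamma_0$, every $q\le q_0$, every scalar metric and every starting point other than the solution. If the Jacobian is Lipschitz near the solution, the cost is instead polylogarithmic for almost every scalar metric, and it can depend on whether $\log q/\log\gamma$ is rational. Finally, we compare this resonance effect with the published experiments.

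**Key-Words:** variational inequality, gap function, Tikhonov regularization, Armijo line search, lower bound.

## 1 Introduction

Given a map $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $X$, the variational inequality asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{P}$$
Fukushima [6] reduced (P) to the minimization of a regularized gap function and gave a descent method for differentiable operators. Konnov [7] treated locally Lipschitz, strongly monotone operators. Panicucci, Pappalardo and Passacantando [9] treated monotone operators on bounded sets. In [10] they removed boundedness by applying Konnov's method to a sequence of Tikhonov-Browder regularizations of (P).

The convergence theorem of [10] has no rate, but the experiments there suggest a fast one. With regularization parameters $10^{-k}$ and Armijo factor $0.1$, each further digit costs a few descent steps. Linear rates are known for derivative-free descent on a fixed merit function, also for nonsmooth operators [8]. For Lipschitz, strongly monotone $F$, even the projection method with a suitable constant step converges linearly [5, Chapter 12]. One may therefore hope to strengthen the theorem of [10] to a nearly linear rate on such problems, perhaps after tuning. We know of no earlier rate or lower bound for this method.

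In this paper we show that the worst-case cost of accuracy $\eta$ is $1/\eta$, up to logarithms. The sufficient decrease constant of [10] vanishes with the regularization parameter. The line search can then accept a step at the limit of stability, which makes almost no progress. We call this a resonance.

In section 2 we construct a nonsmooth operator that tunes itself to the trial steps, so that resonance occurs throughout a prescribed range of parameters. In section 3 we prove that a smooth operator has only finitely many resonant grids of trial steps, and we study when the method meets them. Section 4 compares the analysis with the irregular iteration counts reported in [10].

Some ingredients have precedents. Twice the optimal step makes no progress on a quadratic; see Raydan and Svaiter [11]. The step returned by backtracking is not monotone in the reduction factor [2]. The feedback in our example resembles the edge of stability of gradient descent [3, 4], where the curvature adjusts to a fixed step.

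Recall that $F$ is strongly monotone with constant $\sigma>0$ if $\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$. We use the following assumptions. The second concerns the parameters of the algorithm recalled in section 2.

**(A1)** $X=\mathbb R^n$, and $F$ is Lipschitz with constant $L$ and strongly monotone with constant $\sigma$.

**(A2)** The regularizing map is the identity, and the metric is $G=gI$ with $g>0$. Moreover $\varepsilon_k=q^k$ and $\beta_k=\beta\varepsilon_k$, where $q,\beta,\gamma\in(0,1)$. The tolerances $\delta_k$ decrease to $0$, and for some $b>0$ we have $\delta_k\ge k^{-b}$ for all large $k$.

The parameters recommended in [10] satisfy (A2): they are $g=100$, $q=\gamma=0.1$, $\beta=0.5$ and $\delta_k=1/k$. Unless stated otherwise, constants may depend on $F$, the parameters and the starting point, but not on the iteration or on $\eta$.

## 2 A lower bound for the descent and regularization method

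Put $F_\varepsilon(x)=F(x)+\varepsilon x$ and
$$\varphi_\varepsilon(x)=\max_{y\in X}\Big[\langle F_\varepsilon(x),x-y\rangle-\frac{\varepsilon g}2\|x-y\|^2\Big],$$
and let $y_\varepsilon(x)$ be the maximizer. The method of [10] is as follows.

**Algorithm**

0. Choose $x^0\in X$ and set $k=1$.
1. (Stage $k$) Set $z=x^{k-1}$. While $\varphi_{\varepsilon_k}(z)>\varepsilon_k\delta_k$, put $d=y_{\varepsilon_k}(z)-z$ and replace $z$ by $z+\gamma^md$, where $m\ge0$ is the least integer with
$$\varphi_{\varepsilon_k}(z+\gamma^md)-\varphi_{\varepsilon_k}(z)\le-\beta_k\gamma^m\|d\|^2.$$
2. Set $x^k=z$, increase $k$ by one and go to step 1.

Let $N_k$ be the number of descent steps in stage $k$, and put $\Lambda_k=\log(1/\delta_k)$. Define $T(\eta)=N_1+\dots+N_K$, where $K$ is the least index such that $\|x^k-x^*\|\le\eta$ for all $k\ge K$.

For $X=\mathbb R^n$, the residual $r=F_{\varepsilon_k}(z)$ gives $\varphi_{\varepsilon_k}(z)=\|r\|^2/(2g\varepsilon_k)$ and $d=-r/(g\varepsilon_k)$. Thus a step replaces $z$ by $z-sr$, where $s$ is the largest element of the grid $\{\gamma^m/(g\varepsilon_k):m\ge0\}$ that passes the test
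$$\|F_{\varepsilon_k}(z-sr)\|^2\le(1-2\beta\varepsilon_ks)\|r\|^2.\tag{1}$$
The stage ends when $\|r\|\le\rho_k:=\varepsilon_k\sqrt{2g\delta_k}$.

We begin with an upper bound. Put $s_-=2\gamma\sigma/(L+1)^2$ and $s_+=2/\sigma$.

**Proposition 1.** *Under (A1)–(A2) every stage ends, and the following hold as $k\to\infty$ and $\eta\to0$.*

*(i) The steps taken in stage $k$ lie in $[s_-,s_+]$.*

*(ii) The first residual of stage $k$ is $-\varepsilon_k\big((q^{-1}-1)x^*+o(1)\big)$, and $\|r\|+\|z-x^*\|=O(\varepsilon_k)$ throughout the stage.*

*(iii) $N_k=O(\Lambda_k/\varepsilon_k)$ and $T(\eta)=O\big(\eta^{-1}\log\log(1/\eta)\big)$.*

**Proof.** Let $r'=F_{\varepsilon_k}(z-sr)$. Then
$$\|r'\|^2=\|r\|^2+2\langle r'-r,r\rangle+\|r'-r\|^2\le\big(1-2(\sigma+\varepsilon_k)s+(L+1)^2s^2\big)\|r\|^2,\tag{2}$$
so every $s\le s_-/\gamma$ passes (1). Conversely, if $s$ passes, then $\sigma s\|r\|\le\|r'-r\|\le2\|r\|$. The steps taken therefore lie between $\min\{s_-,1/(g\varepsilon_k)\}$ and $s_+$. This proves (i), and by (1) every stage ends.

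Since $F_\varepsilon(x^*)=\varepsilon x^*$, we have $\sigma\|z-x^*\|\le\|r\|+\varepsilon_k\|x^*\|$. In particular $\|x^k-x^*\|=O(\varepsilon_k)$. The first residual of stage $k$ is
$$F_{\varepsilon_{k-1}}(x^{k-1})-(\varepsilon_{k-1}-\varepsilon_k)x^{k-1},$$
and its first term has norm at most $\rho_{k-1}=o(\varepsilon_k)$. As $\|r\|$ decreases within a stage, (ii) follows.

Stage $k$ has to divide $\|r\|^2$ by $O(1/\delta_k)$, and each step multiplies it by at most $1-2\beta s_-\varepsilon_k$. This bounds $N_k$. To bound $T(\eta)$, sum over $k\le\log\eta/\log q+O(1)$ and use $\Lambda_k=O(\log k)$. ∎

The main result is that this bound is nearly attained, by a single problem for a whole range of parameters.

**Theorem 2.** *Let $\gamma_0,q_0\in(0,1)$ and $b>0$. There are $c>0$ and a map $F:\mathbb R^4\to\mathbb R^4$ that satisfies (A1), has $x^*=0$, is $C^\infty$ away from $0$, and has the following property. For all parameters satisfying (A2) with this $b$, with $\gamma\ge\gamma_0$ and with $q\le q_0$, and for every $x^0\ne0$,*
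$$T(\eta)\ge\frac{c}{\eta\,\log^b(1/\eta)}\qquad\text{for all sufficiently small }\eta.$$

In the example, the longest admissible step at $x$ is about $2a(x)$, where $a$ falls steeply as one moves inwards across certain shells. To cross a shell, the method has to shorten its step. A small drift raises $a$ just enough for the old step to pass the test again.

**Proof.** *Step 1: the operator.* Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. For $j\in\mathbb Z$ let
$$S_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\ \ (j\text{ even}),\qquad S_j=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \ (j\text{ odd}).$$
For $x\ne0$ put $\chi_j(x)=\langle S_jx,x\rangle/\|x\|^2$ and $V_j(x)=S_jx-\chi_j(x)x$. The function $\chi_j$ is invariant under multiplication of $x$ by nonzero complex numbers, and $V_j(x)$ is orthogonal to $x$ and $\mathrm ix$. Direct computation gives
$$\nabla\chi_j=\frac{2V_j}{\|x\|^2},\qquad\|V_j\|^2=(1-\chi_j^2)\|x\|^2,\qquad\chi_j^2+\chi_{j+1}^2\le1.\tag{3}$$

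Put
$$m_0=2+\frac2{\log(1/q_0)},\qquad H=3m_0\log\frac2{\gamma_0}.$$
Choose $D\ge5$ and a smooth $D$-periodic function $h$ such that $h(u)=Hu$ on $[0,1]$ and $h'\ge-1/2$ everywhere. This is possible when $D$ is large. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,2]$, and supported in $(-2,3)$. The functions $\psi_j(x)=\psi(\log\|x\|+jD)$ have disjoint supports.

With $\mu_j=j^be^{-jD}$, define
$$w=\sum_{j\in\mathbb Z}\psi_j\chi_j,\qquad u=\log\|x\|+\theta w,\qquad a=\kappa e^{h(u)},\qquad W=\sum_{j\ge j_0}\mu_j\psi_jV_j,$$
$$F(x)=\Big(a(x)+\mathrm i\sqrt{1-a(x)^2}\Big)x-W(x),\qquad F(0)=0.$$
We choose $\theta$, $\kappa$ and $j_0$ in this order.

The quantity $\|x\|\|\nabla w(x)\|$ is bounded, and the Jacobian of $a(x)x$ is
$$a\Big[I+h'(u)\Big(\frac{xx^T}{\|x\|^2}+\theta\,x\nabla w^T\Big)\Big].$$
For small $\theta\in(0,1/4]$, its symmetric part is at least $(a/4)I$.

The Jacobian of $\mathrm i\sqrt{1-a^2}\,x$ differs from a skew-symmetric matrix by $O(\kappa^2)$, whereas $a\ge\kappa e^{\min h}$. For small $\kappa>0$, the sum of the two Jacobians therefore has symmetric part at least $(a/8)I$. We also take $\kappa$ so small that $\bar a=\sup a$ satisfies $\bar a\le1/100$ and $6H\bar a^2\le1$, and that
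$$\|y-x\|\le4\bar a\|x\|\ \Longrightarrow\ |u(y)-u(x)|\le\tfrac14\ \text{ and }\ \big|\log\|y\|-\log\|x\|\big|\le\tfrac14.\tag{4}$$

Finally, the Jacobian of $W$ is $O(\sup_{j\ge j_0}\mu_j)$. Take $j_0$ so large that $\mu_j$ decreases for $j\ge j_0$ and the Jacobian of $F$ has uniformly positive definite symmetric part. This Jacobian is bounded and $F$ is continuous at $0$, so (A1) holds. Since $\langle F(x),x\rangle=a\|x\|^2$, we have $\sigma<1$, and hence $2\bar a<s_+$.

*Step 2: the line search.* Write $\varepsilon=\varepsilon_k$ and $a=a(z)$. A trial point has the form
$$y=z-sF_\varepsilon(z)=\zeta z+sW(z),\qquad\zeta=1-s(a+\varepsilon)-\mathrm is\sqrt{1-a^2}.\tag{5}$$
The two terms are orthogonal and $\zeta\ne0$, so no iterate vanishes. Numbered consecutively through all stages, the inner iterates thus form an infinite sequence $z^p$, which tends to $0$ by Proposition 1. Let $s_p$ be the step taken at $z^p$.

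Consider a step of stage $k$ from a point $z$ in the zone
$$Z_j=\{x:\ -(j+1)D-2\le\log\|x\|\le-jD+3\}.$$
All estimates below are uniform over such steps as $j\to\infty$.

The stage has not ended, so $\rho_k<(L+1)\|z\|$. Hence $k\to\infty$ and $\varepsilon_k=O(k^{b/2}e^{-jD})$. Either $\varepsilon_k\le e^{-jD}$ or $k=O(j)$, and in both cases
$$\varepsilon_k=O(j^{b/2}e^{-jD})=o(\mu_j).$$

Let $s\in[s_-,s_+]$. We have $\|W(z)\|\le\mu_j\|z\|$. Since $\|y\|=O(\|z\|)$, also $\|W(y)\|=O(\mu_j)\|y\|$. By orthogonality, $W$ enters the following squared norms only to second order:
$$\|F_\varepsilon(x)\|^2=(1+o(\mu_j))\|x\|^2\quad(x=y,z),\qquad\|y\|^2=\big(1-s(2a-s)+o(\mu_j)\big)\|z\|^2.\tag{6}$$
Consequently there are positive numbers $E_j=o(\mu_j)$ such that, for $s\in[s_-,s_+]$,
$$s\text{ passes (1) if }s\le2a(z)-E_j,\qquad s\text{ fails (1) if }s>2a(z)+E_j.\tag{7}$$
The step taken therefore lies between $\gamma(2a(z)-E_j)$ and $2a(z)+E_j$. For large $j$ this gives
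$$\gamma_0\,a(z)\le s\le3\bar a.\tag{8}$$

In particular $\|y-z\|\le4\bar a\|z\|$. The zones cover a punctured neighbourhood of $0$, so (4) applies to all sufficiently late steps. We also have $|\zeta-1|\le4\bar a$. Since $\chi_l(y)=\chi_l(z+sW(z)/\zeta)$, formula (3) shows that a step from $Z_j$ changes each $\chi_l$ by at most $\mu_j/10$.

*Step 3: a fast crossing cannot shorten its step.* Let $j$ be large. Let $p_2$ be the first index with $\log\|z^{p_2}\|<-(j+1)D-1$, and let $p_1$ be the last earlier index with $\log\|z^{p_1}\|>-jD+2$. Then $p_1\to\infty$ with $j$, and by (4) the points $z^{p_1},\dots,z^{p_2}$ lie in $Z_j$. We claim that
$$p_2-p_1>1/\mu_j.\tag{9}$$

Suppose not. By (3), some $l\in\{j,j+1\}$ has $\chi_l(z^{p_1})^2\le1/2$. The total change of $\chi_l$ is at most $1/10$, so $\chi_l^2\le3/4$ at all these points.

The function $v=u+lD$ exceeds $1$ at $z^{p_1}$ and is negative at $z^{p_2}$. By (4) there are consecutive iterates $z^{p_3},\dots,z^{p_4}$ between them with
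$$0\le v\le1,\qquad v(z^{p_3})\ge\tfrac34,\qquad v(z^{p_4})\le\tfrac14.$$
At these iterates $\psi_l=1$, $W=\mu_lV_l$ and $a=\kappa e^{Hv}$. Thus
$$a(z^{p_4})\le e^{-H/2}a(z^{p_3}).\tag{10}$$

Fix $p$ with $p_3\le p<p_4$, and write $s=s_p$, $a=a(z^p)$ and $\xi=2a-s$. By (7), $\xi\ge-E_j$. Put $\xi_+=\max\{\xi,0\}$. From (3) and (5),
$$\chi_l(z^{p+1})-\chi_l(z^p)=2s\mu_l\big(1-\chi_l(z^p)^2\big)\operatorname{Re}(1/\zeta)+O(\mu_j^2)\ge\tfrac14s_-\mu_l-O(\mu_j^2).$$
From (6),
$$\log\|z^{p+1}\|-\log\|z^p\|\ge-s\xi_+-o(\mu_j).$$
Since $\mu_l\ge e^{-D}\mu_j$, the increment $\Delta$ of $v$ satisfies $\Delta\ge-s\xi_++c_1\mu_j$, with $c_1>0$ independent of $j$. Using $2aHs\le6H\bar a^2\le1$, we obtain
$$2a(z^{p+1})-s=\xi+2a(e^{H\Delta}-1)\ge\xi-\xi_++2aHc_1\mu_j\ge-E_j+2\kappa Hc_1\mu_j\ge E_j.$$
Hence $2a(z^{p+1})\ge s_p$. Moreover, if the next step belongs to the same stage, then $s_p$ is still on the grid and passes the test by (7). In that case $s_{p+1}\ge s_p$.

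Suppose now that the steps $p',\dots,p''$, with $p_3\le p'\le p''<p_4$, belong to one stage. By (8),
$$2a(z^{p''+1})\ge s_{p''}\ge s_{p'}\ge\gamma_0\,a(z^{p'}).\tag{11}$$

*Step 4: counting stages.* By (6), the residuals at $z^{p_3},\dots,z^{p_4}$ in the stages concerned have norms in $[e^{-lD-1/2},e^{-lD+3/2}]$. Consider the stages that contain one of the steps $p_3,\dots,p_4-1$. Each of them, except possibly the last, fails the stopping test at one of these points and passes it at another. Its threshold $\rho_k$ therefore lies in the same interval.

Since $\rho_{k+1}\le q_0\rho_k$, there are at most $m_0$ such stages in all. By (11),
$$a(z^{p_4})\ge(\gamma_0/2)^{m_0}a(z^{p_3})=e^{-H/3}a(z^{p_3}).$$
This contradicts (10) and proves (9).

For small $\eta$, take the largest $j$ with $e^{-(j+1)D-1}>\eta$. No iterate before $z^{p_2}$ has norm at most $\eta$, so $T(\eta)\ge1/\mu_j$. Finally, $\mu_j\le e^{2D+1}\eta\log^b(1/\eta)$. ∎

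**Remark 3.** Some lower bound on $\gamma$ is necessary in Theorem 2. For a given $F$, take $q=\gamma<\sigma^2/(2(L+1)^2)$ and $g=(L+1)^2/\sigma$. The grid then contains $\sigma/(L+1)^2$, and all its larger elements exceed $s_+$. The method takes this constant step, and (2) gives $N_k=O(\Lambda_k)$. This choice uses the constants of the problem.

**Remark 4.** In [10, Remark 3] an exact line search is mentioned as an alternative. Under (A1)–(A2) it can be exponentially faster. Indeed, by (2), every step in $[\gamma\sigma/(L+1)^2,\sigma/(L+1)^2]$ multiplies $\|r\|^2$ by at most $1-\gamma\sigma^2/(L+1)^2$. With an exact search we thus get $N_k=O(\Lambda_k)$ and
$$T(\eta)=O\big(\log(1/\eta)\log\log(1/\eta)\big).$$
The same bounds hold if, after finding the Armijo exponent $m$, one keeps the exponent among $m,\dots,2m$ with the least gap value. For large $k$ one of these trial steps lies in the above interval, because $m\to\infty$. This change at most doubles the cost of a line search and needs neither $\sigma$ nor $L$.

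## 3 Resonances on smooth problems

In this section we add the following assumption.

**(A3)** $F$ has a Lipschitz Jacobian in a neighbourhood of $x^*$.

The matrix $A=F'(x^*)$ is invertible by (A1). By Proposition 1(ii), in stage $k$ we have
$$F_{\varepsilon_k}(z-sr)=(I-sA)r+O(\varepsilon_k\|r\|)\qquad(0<s\le s_+).\tag{12}$$
Let $\{\cdot\}$ denote the fractional part, and put
$$\alpha=\frac{\log q}{\log\gamma},\qquad t_k=\gamma^{\{k\alpha+\log g/\log\gamma\}}\in(\gamma,1].$$
For large $k$, each step taken in stage $k$ equals $w/t_k$, where $w$ belongs to the finite set $\Omega$ of integer powers of $\gamma$ in $[\gamma s_-,s_+]$. Thus $t_k$ describes the position of the grid.

We first show that only finitely many positions allow a long run of linearized steps without progress. The matrix need not be normal, and the step may change along the run.

**Lemma 5.** *There are an integer $l\ge1$ and a nonempty finite set $R\subset(0,\infty)$, depending only on $A$ and $\Omega$, with the following property. Let $t>0$, $w_1,\dots,w_l\in\Omega$, and*
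$$r_i=\big(I-(w_i/t)A\big)r_{i-1}\qquad(1\le i\le l).\tag{13}$$
*If $\|r_0\|=\dots=\|r_l\|=1$, then $t\in R$.*

**Proof.** Let $\mathcal O$ be the ring of real rational functions of $t$ with no pole at $0$. It is a principal ideal domain, so every increasing chain of submodules of $\mathcal O^{n\times n}$ stabilizes. For a word $v_1v_2\dots$ over $\Omega$ put
$$B_i(t)=\prod_{j=1}^i(tI-v_jA)^{-1},\qquad U_i=B_i^TB_i,\qquad U_0=I.$$
These matrices have entries in $\mathcal O$, since $A$ is invertible. Call a word of length $m\ge1$ *closed* if
$$U_m=\sum_{i<m}c_iU_i\quad\text{for some }c_i\in\mathcal O,\tag{14}$$
and fix one such relation for each closed word.

Every infinite word has a closed prefix, by the chain condition. The words without a closed prefix thus form a finitely branching tree with no infinite branch. By König's lemma, there is $l$ such that every word of length $l$ has a closed prefix.

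Given unit vectors satisfying (13), read the steps backwards by setting $v_i=w_{l+1-i}$. Let $m$ be the length of a closed prefix of this word. Apart from finitely many values of $t$, all the $B_i(t)$ and $c_i(t)$ are defined. Then $r_{l-i}=t^iB_i(t)r_l$, so that $\langle U_i(t)r_l,r_l\rangle=t^{-2i}$. Relation (14) gives
$$1-\sum_{i<m}c_i(t)\,t^{2(m-i)}=0.$$
The left side is a rational function with value $1$ at $t=0$, so it has finitely many zeros. There are finitely many words of length $l$, and the lemma follows. ∎

The next result shows that no operator satisfying (A3) can behave as in Theorem 2.

**Theorem 6.** *Assume (A1)–(A3), and fix $\gamma$ and $q$.*

*(a) For almost every $g>0$, $T(\eta)=O(\log^C(1/\eta))$, where $C$ depends only on $F$ and $\gamma$.*

*(b) If $\alpha$ is rational, then for every $g$ outside a locally finite subset of $(0,\infty)$,*
$$N_k=O(\Lambda_k),\qquad T(\eta)=O\big(\log(1/\eta)\log\log(1/\eta)\big).$$

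*The exceptional sets do not depend on $x^0$, $\beta$ or $\{\delta_k\}$.*

**Proof.** We use the Łojasiewicz inequality [1, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_1|\ge c|f_2|^\nu$ for some $c,\nu>0$.

Apply it to each word in $\Omega^l$, with variables $t\in[\gamma,1]$ and $r_0$ on the unit sphere. By Lemma 5, there are $c,\nu>0$ such that the vectors (13) satisfy
$$\sum_{i=1}^l\big|1-\|r_i\|^2\big|\ge c\operatorname{dist}(t,R)^\nu.$$

Put $d_k=\operatorname{dist}(t_k,R)$. Suppose that $l$ consecutive steps of stage $k$ multiply $\|r\|^2$ by $1-\Delta$. Divide their residuals by the norm of the first one. By (12) they are then within $O(\varepsilon_k)$ of vectors satisfying (13), and their squared norms lie in $[1-\Delta,1]$. Hence
$$l\Delta\ge c\,d_k^\nu-O(\varepsilon_k).$$
By (1) we also have $\Delta\ge2\beta s_-\varepsilon_k$. Together these give $\Delta\ge c'(d_k^\nu+\varepsilon_k)$ with $c'>0$, and therefore
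$$N_k=O\Big(\frac{\Lambda_k}{d_k^\nu+\varepsilon_k}\Big).\tag{15}$$

As $\log g/\log\gamma$ runs over an interval of length one, the set on which $d_k<k^{-2}$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $g$ has $d_k\ge k^{-2}$ for all large $k$. Summing (15) over $k=O(\log(1/\eta))$ proves (a).

If $\alpha$ is rational with denominator $Q$, then $t_k$ is periodic. It avoids $R$ unless $g=t\gamma^{m/Q}$ for some $t\in R$ and $m\in\mathbb Z$. Outside this locally finite set we have $\inf_kd_k>0$, which proves (b). ∎

Rationality cannot be dropped from (b), and the exceptional null set in (a) can be large in the sense of category. The following theorem applies, for example, to the scalar equation $x-1=0$.

**Theorem 7.** *Assume (A1)–(A3), and let $\alpha$ be irrational. Suppose that $A$ is symmetric and that $x^*$ is not orthogonal to the eigenspace of its largest eigenvalue $\lambda$.*

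*(a) There is $c>0$ such that, for every $g$ and $x^0$, $N_k\ge c\,k\Lambda_k$ for infinitely many $k$.*

*(b) For every $g$ in a dense $G_\delta$ subset of $(0,\infty)$ and every $x^0$, $N_k\ge1/(16\varepsilon_k)$ for infinitely many $k$, and $\limsup_{\eta\to0}\eta\,T(\eta)>0$.*

**Proof.** For large $k$, the largest grid element not exceeding $2/\lambda$ is $\bar s=2(1-\omega_k)/\lambda$, where
$$\omega_k=1-\gamma^{\{\vartheta-k\alpha\}},\qquad\vartheta=\frac{\log(\lambda/(2g))}{\log\gamma}.$$
We claim that there are $C_0,\omega_*>0$ such that, for large $k$,
$$C_0\varepsilon_k\le\omega_k\le\omega_*\quad\Longrightarrow\quad N_k\ge\frac{\Lambda_k}{8\omega_k}.\tag{16}$$

All eigenvalues of $A$ are positive. For small $\omega_*$ there is therefore $c_0>0$ such that every eigenvalue $\lambda'<\lambda$ satisfies
$$|1-s\lambda'|\le s\lambda-1-c_0\qquad(s\ge\bar s).\tag{17}$$
In particular $\|I-\bar sA\|=1-2\omega_k$. By (12), if $C_0$ is large, then $\bar s$ passes (1) at every iterate of the stage. All steps taken are thus at least $\bar s$.

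Let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda$. Choose $B>0$ so that $x^*$ is interior to the cone $\|r-\Pi r\|\le B\|\Pi r\|$. By Proposition 1(ii), the first residual of the stage lies in this cone, and its projection has norm of exact order $\varepsilon_k$.

If $r$ lies in the cone, then (12) and (17) show that the next residual $r'$ satisfies
$$\|\Pi r'\|\ge\big(s\lambda-1-O(\varepsilon_k)\big)\|\Pi r\|,$$
$$\|r'-\Pi r'\|\le\big(s\lambda-1-c_0+O(\varepsilon_k)\big)B\|\Pi r\|.$$
The second estimate is needed only when $\Pi\ne I$. So $r'$ stays in the cone, and $\|\Pi r'\|\ge(1-3\omega_k)\|\Pi r\|$ for large $C_0$. The stopping test now requires $(1-3\omega_k)^{N_k}=O(\sqrt{\delta_k})$. For small $\omega_*$ and large $k$, this gives (16).

(a) There are infinitely many reduced fractions $P/Q$ with $|\alpha-P/Q|<Q^{-2}$. For each of them, the points $k\alpha$ with $Q<k\le2Q$ meet every closed arc of length $3/Q$ in $\mathbb R/\mathbb Z$. Some such $k$ therefore has $1/Q\le\{\vartheta-k\alpha\}\le4/Q$. Then $\omega_k$ is of exact order $1/k$, with constants depending only on $\gamma$, and (16) applies.

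(b) For large $k$, the set
$$O_k=\{\vartheta:\ \varepsilon_k\Lambda_k<\omega_k<2\varepsilon_k\Lambda_k\}$$
is open and comes within $o(1)$ of every point of $k\alpha+\mathbb Z$. Thus $\bigcup_{k\ge K}O_k$ is open and dense for each large $K$. By Baire's theorem, the values of $\vartheta$ that lie in infinitely many $O_k$ form a dense $G_\delta$ set, and so do the corresponding values of $g$.

Since $\Lambda_k\to\infty$ and $\varepsilon_k\Lambda_k\to0$, (16) gives $N_k\ge1/(16\varepsilon_k)$ for infinitely many $k$. Finally, for large $k$,
$$L\|x^k-x^*\|\ge\|F(x^k)\|\ge\varepsilon_k\|x^k\|-\rho_k>\varepsilon_k\|x^*\|/2.$$
Hence $T(\eta)\ge N_k$ for $\eta=\varepsilon_k\|x^*\|/(2L)$. ∎

## 4 Comparison with the numerical experiments

In [10, Table 5] the number of descent steps depends erratically on $\gamma$. We compare it with the linear model of section 3. This comparison is heuristic, since the test problem is constrained and the runs have about five stages. We have not rerun the experiments, and none of the theorems depends on this section.

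**Example 4.1** Example 3.1 of [10] has the solution $(1,4,1,1,1)$ in $[1,\infty)^5$. On the edge of the feasible set through this point, the problem reduces locally to $x_2^2-16=0$, so $\lambda=8$. We assume that the iterates reach this edge in the first stage.

With $g=100$ and $q=0.1$, a step of stage $k$ then multiplies the size of the residual by about $f_k=|1-8\bar s|$. Here $8\bar s$ is the largest number of the form $8\cdot10^{k-2}\gamma^m$ that does not exceed $2$. Each stage has to gain roughly one digit, which suggests about $\sum_{k=2}^5\log10/\log(1/f_k)$ steps.

*Table 1: The linear model and the average number of inner iterations reported in [10, Table 5].*

| $\gamma$ | $f_2$ | $f_3$ | $f_4$ | $f_5$ | model | reported |
|---|---|---|---|---|---|---|
| 0.1 | 0.200 | 0.200 | 0.200 | 0.200 | 6 | 13.3 |
| 0.2 | 0.600 | 0.360 | 0.280 | 0.488 | 12 | 16.1 |
| 0.3 | 0.280 | 0.352 | 0.944 | 0.750 | 52 | 58 |
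| 0.4 | 0.280 | 0.181 | 0.311 | 0.161 | 6 | 12.8 |
| 0.5 | 1 | 0.250 | 0.563 | 0.953 | 54 (stage 2 omitted) | 86.8 |
| 0.6 | 0.728 | 0.344 | 0.741 | 0.354 | 19 | 21 |
| 0.7 | 0.921 | 0.582 | 0.861 | 0.533 | 51 | 52.9 |
| 0.8 | 0.678 | 0.801 | 0.934 | 0.662 | 56 | 65.3 |
| 0.9 | 0.830 | 0.802 | 0.972 | 0.942 | 143 | 134.6 |

The model has no fitted constant, and it is within ten steps of the reported average in eight of the nine cases. In the remaining case, $\gamma=0.5$, stage 2 lies exactly at the limit of stability, where the linearization does not decide the test.

The recommended value $\gamma=0.1$ is the only one in the table for which $\alpha$ is rational. The model also indicates that the range $0.1\le\gamma\le0.2$ favoured in [10] is not uniformly good. For $\gamma=0.19$ it gives $f_5=0.981$, or about 120 steps in the fifth stage alone.

## 5 Conclusions

On unconstrained, Lipschitz, strongly monotone problems, and with the parameters in (A2), the method of [10] needs about $1/\eta$ descent steps in the worst case. One operator in dimension four, nonsmooth only at its solution, is this slow throughout any prescribed range $\gamma\ge\gamma_0$, $q\le q_0$, for a given tolerance exponent $b$.

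When the Jacobian is Lipschitz near the solution, such behaviour is confined to a null set of scalar metrics. Taking $q$ to be a rational power of $\gamma$ then gives a nearly linear rate outside a locally finite set of these metrics. Continuing the backtracking as in Remark 4 gives a nearly linear rate for every problem satisfying (A1). The upper bounds are proved only for $X=\mathbb R^n$, and we leave open whether constraints can make the method slower still.
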